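# A SHORT PROOF OF GLOBAL CONVERGENCE FOR A MATRIX-FREE ALGORITHM WITH RANK-DEFICIENT JACOBIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Curtis, Nocedal, and Wächter for their inexact Newton method for equality constrained optimization. As in the original analysis, function values, first derivatives, and Hessian approximations are bounded along the iterates, and first-order Taylor expansions are uniformly accurate. The proof rests on one limit: the reduction in the model of the penalty function, divided by the penalty parameter, tends to zero whether or not that parameter stays bounded. Two elementary lemmas replace the sixteen intermediate results of the original argument.

**Key words.** equality constrained optimization, inexact Newton methods, rank deficiency, penalty functions, global convergence

**AMS subject classifications.** 49M37, 65K05, 90C26, 90C30

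## 1. Introduction.

Newton-type methods for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^t$, need safeguards when their linear systems are solved inexactly and the constraint Jacobian can lose rank. Building on [5, 6], Curtis, Nocedal, and Wächter [8] designed a line search method, Algorithm TRINS, that handles both difficulties.

Let $g$ be the gradient of $f$ and $A$ the Jacobian of $c$. Under boundedness and smoothness assumptions, their main result [8, Theorem 3.3] gives three guarantees. The vectors $A(x_k)^Tc(x_k)$ always tend to zero. The dual infeasibility tends to zero if the penalty parameter is bounded. If all limit points of the Jacobians have full row rank, then the penalty parameter is bounded and the first-order optimality conditions hold in the limit.

In this paper we prove the whole theorem, for the unchanged algorithm, by a simpler argument. The method measures progress with a penalty function and its convex model,

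$$\phi(x;\pi)\triangleq f(x)+\pi\|c(x)\|,\qquad m_k(d;\pi)\triangleq f_k+g_k^Td+\pi\|c_k+A_kd\|. \tag{1.2}$$

For the step $d_k$ and penalty parameter $\pi_k$, the model reduction is

$$\Delta m_k\triangleq m_k(0;\pi_k)-m_k(d_k;\pi_k)=-g_k^Td_k+\pi_k\big(\|c_k\|-\|c_k+A_kd_k\|\big). \tag{1.3}$$

The proof in [8] passes through fourteen lemmas and two corollaries. Much of it serves to bound the steplengths from below by comparing $\Delta m_k$ with $\pi_k\|d_k\|^2$. This is done twice: once where $\|A_k^Tc_k\|$ is bounded away from zero, using a lower bound on the length of the normal step, and once when $\{\pi_k\}$ is bounded. We never make this comparison. Boundedness of $\{d_k\}$ is enough for the line search to force

$$\Delta m_k/\pi_k\to0,$$

and this limit serves both cases. We also bound the penalty parameter by combining two scalar inequalities, which removes the range-space argument involving $(A_kA_k^T)^{-1}$ in [8, Lemma 3.15].

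Related methods have since been analyzed for inequality constraints [9], stochastic objectives [1, 11], and noisy functions [2]. The analysis in [1] separates tangentially from normally dominated steps, and that in [11] retains the two-sided estimate of the normal step from [8]. These papers treat different algorithms, and we know of no other proof of the theorem for TRINS itself.

The tools we use have precedents. Showing first that model reductions vanish is a standard strategy in convex-composite minimization; see, e.g., [4]. It is combined with a shifted penalty function and a varying penalty parameter in [3, 12], which are closest in spirit to our Lemma 3.4. From [8] we keep the scaled penalty function (see also [7]), the step estimates collected in Lemma 3.3, and the recursion for the dual infeasibility. A penalty parameter estimate based directly on Cauchy decrease and the trust region radius appears, for another method, in [10]. Our contribution is to show that these few ingredients suffice. All of them are proved below.

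We recall the algorithm in §2 and prove the theorem in §3. Two examples concerning the hypotheses are given in §4, and §5 concludes.

*Notation.* Norms are Euclidean, and a subscript $k$ on a function denotes its value at $x_k$. Constants implied by $O(\cdot)$ do not depend on $k$. Our description of [8], including its numbering, follows the preprint version.

## 2. The Matrix-free Primal-Dual Method.

The method has parameters $\omega,\theta,\beta,\epsilon_b,\delta_\pi,\pi_{-1}>0$, $\psi,\zeta\ge0$, $\gamma\in(0,1]$, and $\kappa,\epsilon,\tau,\eta\in(0,1)$, and sets $\sigma=\tau\epsilon$. In [8] the first two termination tests may use different values of $\kappa$. We take the larger one, which only admits more steps.

An iteration starts from $(x_k,\lambda_k)$ by computing a *normal* step $v_k$ that satisfies a trust region bound and a Cauchy decrease condition:

$$\|v_k\|\le\omega\|A_k^Tc_k\|, \tag{2.1}$$

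$$\ell_k\triangleq\|c_k\|-\|c_k+A_kv_k\|\ \ge\ \gamma\max_{0\le s\le\omega}\big(\|c_k\|-\|c_k-sA_kA_k^Tc_k\|\big). \tag{2.2}$$

Taking $s=0$ shows that $\ell_k\ge0$. The further requirement $v_k\in\operatorname{range}(A_k^T)$ of [8] will not be needed.

Next, with $W_k$ an approximate Hessian of the Lagrangian, an iterative solver is applied to

$$\begin{bmatrix}W_k&A_k^T\\ A_k&0\end{bmatrix}\begin{bmatrix}d_k\\ \delta_k\end{bmatrix}=-\begin{bmatrix}g_k+A_k^T\lambda_k\\ -A_kv_k\end{bmatrix}. \tag{2.3}$$

An approximate solution has *tangential* component $u_k\triangleq d_k-v_k$ and dual residual

$$\rho_k\triangleq W_kd_k+g_k+A_k^T(\lambda_k+\delta_k). \tag{2.4}$$

It is judged by the following conditions.

**Tangential component condition.** Either

$$\|u_k\|\le\psi\|v_k\|, \tag{2.5}$$

or

$$\theta\|u_k\|^2\ \le\ \tfrac12u_k^TW_ku_k\ \le\ \zeta\|v_k\|-(g_k+W_kv_k)^Tu_k. \tag{2.6}$$

**Model reduction condition.**

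$$\Delta m_k\ge\max\{\tfrac12u_k^TW_ku_k,\ \theta\|u_k\|^2\}+\sigma\pi_k\ell_k. \tag{2.7}$$

**Dual residual condition.** With $g_{-1}=g_0$, $A_{-1}=A_0$, and $v_{-1}=0$,

$$\|\rho_k\|\le\kappa\min\left\{\left\|\begin{bmatrix}g_k+A_k^T\lambda_k\\ A_kv_k\end{bmatrix}\right\|,\ \left\|\begin{bmatrix}g_{k-1}+A_{k-1}^T\lambda_k\\ A_{k-1}v_{k-1}\end{bmatrix}\right\|\right\}. \tag{2.8}$$

The solver stops when one of three tests is passed.

**Termination test 1.** The tangential component condition and (2.8) hold, and (2.7) holds with $\pi_k=\pi_{k-1}$.

**Termination test 2.** Condition (2.8) holds with $d_k$ and $v_k$ replaced by zero, and

$$\|A_k^Tc_k\|\le\epsilon_b\|g_k+A_k^T\lambda_k\|. \tag{2.9}$$

**Termination test 3.** The tangential component condition holds, and

$$\|c_k\|-\|c_k+A_kd_k\|\ge\epsilon\ell_k>0,\qquad\|\rho_k\|\le\beta\ell_k. \tag{2.10}$$

With $q_k\triangleq g_k^Td_k+\max\{\tfrac12u_k^TW_ku_k,\ \theta\|u_k\|^2\}$, a step passing test 3 defines

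$$\pi_k^{trial}\triangleq\frac{q_k}{(1-\tau)(\|c_k\|-\|c_k+A_kd_k\|)}. \tag{2.11}$$

**Algorithm TRINS [8], iteration $k$.**

1. Compute $v_k$ satisfying (2.1) and (2.2).
2. Iterate on (2.3), modifying $W_k$ as needed, until a termination test is passed. If only test 2 is passed, reset $v_k$, $u_k$, and $d_k$ to zero.
3. If test 3 is passed and $\pi_{k-1}<\pi_k^{trial}$, set $\pi_k=\pi_k^{trial}+\delta_\pi$. Otherwise set $\pi_k=\pi_{k-1}$.
4. Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$\phi(x_k+\alpha d_k;\pi_k)\le\phi(x_k;\pi_k)-\eta\alpha\Delta m_k. \tag{2.12}$$
5. Move from $\lambda_k$ along $\delta_k$ to a point $\lambda_{k+1}$ such that
$$\|g_k+A_k^T\lambda_{k+1}\|\le\|g_k+A_k^T(\lambda_k+\delta_k)\|. \tag{2.13}$$

The rule for modifying $W_k$ plays no role below. From now on, all symbols denote their final values in iteration $k$, and $T_2$ is the set of iterations in which the reset of step 2 occurs.

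## 3. Algorithm Analysis.

The theorem concerns an infinite run of the algorithm. That the inner iteration of step 2 terminates is a separate statement [8, Lemma 3.2], which we neither use nor reprove.

**Assumption 3.1.** *The functions $f$ and $c$ are continuously differentiable, and Algorithm TRINS generates an infinite sequence of iterates with the following properties.*

*(a) The sequences $\{f_k\}$, $\{g_k\}$, $\{c_k\}$, $\{A_k\}$, and $\{W_k\}$ are bounded.*

*(b) Uniformly in $k$, for $p$ on the segment from $0$ to $d_k$,*

$$|f(x_k+p)-f_k-g_k^Tp|+\|c(x_k+p)-c_k-A_kp\|=o(\|p\|)\quad\text{as }p\to0. \tag{3.1}$$

Part (a) follows from [8, Assumption 3.1]. Part (b) makes precise the standing hypothesis of [8] that $f$ and $c$ are "sufficiently smooth". That hypothesis is used in [8, (3.20)] to obtain a quadratic Taylor remainder with a constant independent of the iterate, whereas we ask only for $o(\|p\|)$.

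By the mean value inequality, (b) holds if $g$ and $A$ are Lipschitz, or just uniformly continuous, on a set containing the segments $[x_k,x_k+d_k]$. It is automatic when $\{x_k\}$ is bounded. Example 4.1 shows that it cannot be omitted in general.

### 3.1. Properties of Accepted Steps.

By step 3, $\{\pi_k\}$ is nondecreasing. Moreover, *the bound (2.1), the inequality $\ell_k\ge0$, the tangential component condition, and (2.7) hold in every iteration.* For $k\in T_2$ they are trivial, since $v_k=u_k=0$. For $k\notin T_2$ they are imposed explicitly, except for (2.7) under test 3. In that case $\pi_k\ge\pi_k^{trial}$, so (1.3), (2.11), and (2.10) give

$$\Delta m_k-\max\{\tfrac12u_k^TW_ku_k,\ \theta\|u_k\|^2\}\ \ge\ \tau\pi_k\big(\|c_k\|-\|c_k+A_kd_k\|\big)\ \ge\ \sigma\pi_k\ell_k.$$

### 3.2. Global Convergence Analysis.

The following is [8, Theorem 3.3], with its conclusions listed in the order in which we prove them.

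**Theorem 3.2.** *Let Assumption 3.1 hold.*

*(i) In all cases, $A_k^Tc_k\to0$.*

*(ii) If $\{\pi_k\}$ is bounded, then $g_k+A_k^T\lambda_{k+1}\to0$.*

*(iii) If every limit point of $\{A_k\}$ has full row rank, then $\{\pi_k\}$ is bounded, $c_k\to0$, and $g_k+A_k^T\lambda_{k+1}\to0$.*

The first of our two lemmas concerns individual steps.

**Lemma 3.3.** *Under Assumption 3.1, $\{d_k\}$ is bounded, and there is $C>0$ such that, for all $k\notin T_2$,*

$$q_k\le C\|A_k^Tc_k\|, \tag{3.2}$$

$$\|A_k^Tc_k\|^2\le C\|c_k\|\,\ell_k. \tag{3.3}$$

*Proof.* By (2.1), $\{v_k\}$ is bounded. In iterations satisfying (2.5), $u_k$ is therefore bounded and $q_k=O(\|v_k\|+\|v_k\|^2)=O(\|v_k\|)$. In iterations satisfying (2.6), we have $\theta\|u_k\|^2=O(1+\|u_k\|)$, so $u_k$ is again bounded, and

$$q_k=g_k^Tv_k+g_k^Tu_k+\tfrac12u_k^TW_ku_k\ \le\ g_k^Tv_k+\zeta\|v_k\|-(W_kv_k)^Tu_k=O(\|v_k\|).$$

Thus $\{d_k\}$ is bounded, and (3.2) follows from (2.1).

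For (3.3), fix $s\in(0,\omega]$ with $s\|A_k\|^2\le1$ for all $k$, and let $z_k=c_k-sA_kA_k^Tc_k$. By (2.2) and the inequality $2a(a-b)\ge a^2-b^2$,

$$\tfrac2\gamma\|c_k\|\,\ell_k\ \ge\ \|c_k\|^2-\|z_k\|^2=2s\|A_k^Tc_k\|^2-s^2\|A_kA_k^Tc_k\|^2\ \ge\ s\|A_k^Tc_k\|^2.\qquad\square$$

The second lemma contains the entire analysis of the line search.

**Lemma 3.4.** *Under Assumption 3.1, $D_k\triangleq\Delta m_k/\pi_k\to0$.*

*Proof.* By (2.7), $D_k\ge0$. Let $\Phi_k=(f_k-\inf_jf_j)/\pi_k+\|c_k\|\ge0$. Dividing (2.12) by $\pi_k$ and using $\pi_{k+1}\ge\pi_k$ gives $\Phi_{k+1}\le\Phi_k-\eta\alpha_kD_k$. Hence

$$\sum_k\alpha_kD_k<\infty. \tag{3.4}$$

Fix $\mu>0$. Since $\{d_k\}$ is bounded and $\pi_k\ge\pi_{-1}>0$, (3.1) shows that

$$\frac{\phi(x_k+\alpha d_k;\pi_k)-m_k(\alpha d_k;\pi_k)}{\pi_k}=o(\alpha)\quad\text{as }\alpha\downarrow0,\text{ uniformly in }k.$$

Choose one value $\bar\alpha\in\{1,\frac12,\frac14,\dots\}$ at which this quotient is at most $(1-\eta)\mu\bar\alpha$ for all $k$. Convexity of $m_k$ gives $m_k(\bar\alpha d_k;\pi_k)\le\phi(x_k;\pi_k)-\bar\alpha\pi_kD_k$, and so

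$$\frac{\phi(x_k+\bar\alpha d_k;\pi_k)-\phi(x_k;\pi_k)}{\pi_k}\le-\bar\alpha D_k+(1-\eta)\mu\bar\alpha.$$

Whenever $D_k\ge\mu$, the right-hand side is at most $-\eta\bar\alpha D_k$. Then $\bar\alpha$ satisfies (2.12), so $\alpha_k\ge\bar\alpha$ and $\alpha_kD_k\ge\bar\alpha\mu$. By (3.4), this happens only finitely often. $\square$

*Proof of Theorem 3.2.* By (2.7), $D_k\ge\theta\|u_k\|^2/\pi_k+\sigma\ell_k$. Both terms are nonnegative, so Lemma 3.4 gives

$$\ell_k\to0\qquad\text{and}\qquad\|u_k\|^2/\pi_k\to0. \tag{3.5}$$

(i) Suppose that infinitely many iterations lie outside $T_2$. Along them, $A_k^Tc_k\to0$ by (3.3) and (3.5). Iterations in $T_2$ do not move $x_k$, so the limit holds for the whole sequence.

Otherwise, $k\in T_2$ for all large $k$. Then $g_k$ and $A_k$ are eventually constant, and (2.13) and (2.8) show that $\|g_k+A_k^T\lambda_k\|$ contracts by the factor $\kappa$ in each iteration. The limit follows from (2.9).

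(ii) We have $v_k\to0$ by (i) and (2.1). As $\{\pi_k\}$ is bounded, (3.5) gives $u_k\to0$, so $d_k\to0$. Let $e_k=\|g_k+A_k^T\lambda_{k+1}\|$. Every accepted step satisfies (2.8) or (2.10), so by (2.13) and (2.4),

$$e_k\le\|\rho_k\|+\|W_kd_k\|\le\kappa e_{k-1}+\xi_k,\qquad\xi_k\triangleq\|A_{k-1}v_{k-1}\|+\beta\ell_k+\|W_kd_k\|\to0.$$

Hence $e_k\le\kappa^{k-j}e_j+(1-\kappa)^{-1}\sup_{i>j}\xi_i$ for $k>j$. Letting $k\to\infty$ and then $j\to\infty$ gives $e_k\to0$.

(iii) Since $\{A_k\}$ is bounded and its limit points have full row rank, there is $K>0$ such that

$$\|c_k\|\le K\|A_k^Tc_k\|\quad\text{for all large }k. \tag{3.6}$$

Thus $c_k\to0$ by (i). For large $k$ at which test 3 is passed, (3.3) and (3.6) give $\|A_k^Tc_k\|\le CK\ell_k$. Then $q_k\le C^2K\ell_k$ by (3.2), and (2.10) and (2.11) yield

$$\pi_k^{trial}\le\frac{C^2K}{(1-\tau)\epsilon}.$$

The penalty parameter changes only by being set to $\pi_k^{trial}+\delta_\pi$, so it is bounded. Part (ii) gives the remaining limit. $\square$

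## 4. Two Examples.

Neither example is needed for the proof. The first shows that the boundedness conditions of [8, Assumption 3.1] do not suffice alone, even for $C^\infty$ functions. The smoothness hypothesis of [8] must therefore be read as including some uniformity, as it is in the original proof and in Assumption 3.1(b).

**Example 4.1.** Let $\theta\le\frac12$. Set $(s_k,a_k)=(1,2^{-k})$ for even $k$ and $(s_k,a_k)=(1/(k+1),1)$ for odd $k$. Let $y_0=0$ and $y_{k+1}=y_k+a_ks_k$, so that $y_k\to\infty$. Let $P$ be the continuous function that vanishes for $y\le0$ and has slope $-\eta s_k$ on $[y_k,y_{k+1}]$. It is bounded because $\sum a_ks_k^2<\infty$. The set

$$N=\{y_k:k\ge0\}\cup\{y_k+2^{-l}:k\text{ even},\ l=0,\dots,k-1\}$$

has no accumulation point.

There is a $C^\infty$ function $h$, with $h$ and $h'$ bounded, such that $h=P$ on $N$, $h'(y_k)=-s_k$, and $h''(y_k)=1$. To construct it, start from zero on $y\le0$ and join the values of $P$ at consecutive points of $N$ by rescaled copies of one smooth monotone function that is flat at both ends. Then add, for each $k$, the function

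$$\big(-s_k(y-y_k)+\tfrac12(y-y_k)^2\big)\,\chi\big((y-y_k)/r_k\big).$$

Here $\chi$ is a fixed smooth cutoff equal to one near zero, and the radii $r_k\in(0,1]$ are so small that the supports are disjoint and contain no other point of $N$.

Apply TRINS to $f(y,z)=h(y)+\frac12z^2$ and $c(y,z)=z$ from $x_0=0$ and $\lambda_0=0$, with exact Hessians and exact solutions of (2.3). At $x_k=(y_k,0)$ we have $W_k=I$, $v_k=0$, $d_k=(s_k,0)$, and $\delta_k=0$, and test 1 is passed. Condition (2.12) reads

$$h(y_k+\alpha s_k)\le h(y_k)-\eta\alpha s_k^2,$$

and holds with equality at $\alpha=a_k$. Larger trial values occur only for even $k$. They fail because the slope of $P$ is never below $-\eta$ and exceeds $-\eta$ on $(y_{k+1},y_{k+2})$. By induction, $x_k=(y_k,0)$ for all $k$.

The functions and their first derivatives are bounded on the line $z=0$, and $A_k=[0\ \ 1]$ has full row rank. Nevertheless, $\|g_k+A_k^T\lambda_{k+1}\|=1$ for every even $k$.

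The second example uses the fact that the rank hypothesis enters our proof only through (3.6). Under Assumption 3.1, all conclusions of Theorem 3.2(iii) therefore hold whenever (3.6) does.

**Example 4.2.** The degenerate test problems of [8, §4.1] append the constraint $c^1-(c^1)^2=0$ to $c=0$, where $c^1$ is the first component of $c$. The enlarged constraint function $\hat c$ has a Jacobian $\hat A$ that lacks full row rank everywhere. However,

$$\hat A^T\hat c=A^T\operatorname{diag}\big(2-3c^1+2(c^1)^2,\,1,\dots,1\big)\,c,$$

and each diagonal entry is at least $7/8$. Consider a run on the enlarged problem that satisfies Assumption 3.1 and along which all limit points of the original Jacobians $A_k$ have full row rank. For large $k$ we then have $\|\hat c_k\|=O(\|c_k\|)=O(\|\hat A_k^T\hat c_k\|)$, which is (3.6). The penalty parameter is thus bounded, and the first-order optimality conditions hold in the limit.

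## 5. Conclusion.

Under Assumption 3.1, the global convergence theorem for Algorithm TRINS follows from the step estimates of Lemma 3.3 and the limit $\Delta m_k/\pi_k\to0$. Through the model reduction condition, this limit controls the normal steps in every case and the tangential steps when the penalty parameter is bounded. The proof requires no lower bound on $\|v_k\|$, no comparison of $\Delta m_k$ with $\|d_k\|^2$, no directional derivatives of $\phi$, and no range-space condition on the normal step.
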